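# One Expectation Suffices: A Short Proof and a Correction of the GenCtrl Controllability Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** To certify that a generative model can be steered to an output, one can sample initial prompts, record the outputs reached from each, and keep those common to all. Cheng et al. (2026) give a probably-approximately correct (PAC) bound for this procedure, which they derive by conditioning on a separate reachability bound. We show that one unconditional expectation gives both kinds of guarantee. Their reachability theorem follows at full strength. Their controllability theorem is false as printed: on a two-state system, a claimed confidence of 95% is in fact below 3%. We prove a corrected theorem in a few lines, with the same algorithm, the same number of initial states and a higher confidence. We also recover their original target set, sample sizes and confidence by thresholding the sampled counts. Both corrections measure error by a probability measure, and we show that some such normalization is unavoidable.

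## 1 Introduction

Claims about the controllability of a black-box model have to rest on samples. The GenCtrl framework (Cheng et al., 2026) draws $k$ initial states, runs $m$ dialogues from each, and intersects the $k$ sets of observed outputs. Its main result, Theorem 2 of that paper, says that the intersection contains few false positives once $(1-\alpha)^k\le\epsilon\delta_C$. The original proof bounds the probability that all $k$ reachable set estimates are accurate, conditions on that event, estimates a conditional expectation, and recombines the two bounds.

In this work, we remove the conditioning. An observed output is reachable. Hence an output that is reachable from less than a $1-\alpha$ fraction of initial states survives $k$ trials with probability at most $(1-\alpha)^k$. Averaging over outputs and applying Markov's inequality finishes the proof. The accuracy of the individual estimates plays no part.

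This argument also exposes an error, so **we do not prove the controllability theorem as printed: it is false.** That statement combines a particular estimator, a target defined by a probability threshold $p$, and a particular value of $k$. The three are incompatible. Once the error is normalized, any two of them can be kept.

Our contributions are the following:

- **One lemma for both bounds.** Lemma 1 gives the reachability bound, with one hypothesis removed (Thm. 1). It also gives a controllability bound for the original estimator and the original $k$ (Thm. 2). Neither theorem uses the other.
- **The original target.** We keep the $p$-approximate target by changing only the estimator, or only $k$ (Thm. 3).
- **Counterexamples.** We refute the printed statement (Prop. 1), and show that normalization is needed and that the condition on $k$ is nearly sharp (Prop. 2).

## 2 Related Work

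**Controllability of generative models.** The closest work is Cheng et al. (2026), whose January 2026 arXiv version we follow. The framework, the estimator, and the idea of combining a survival probability with Markov's inequality are theirs. Their sampling scheme builds on Devonport and Arcak (2019) and is taken up again by Amo Alonso and Pavone (2026). We know of no other proof or correction of their controllability bound.

**Random sets and PAC learning.** Our tools are classical. The expected measure of a random set is the integral of its coverage probability (Robbins, 1944). Level sets of that probability, such as the $\alpha$-controllable set, are called Vorob'ev quantiles (Molchanov, 2005). Heinrich et al. (2010) use the same exchange of integrals to analyze estimators of them. Discarding a candidate as soon as one sample excludes it is the elimination method of Valiant (1984), and thresholding counts by the method of Chernoff (1952) is the usual way to find frequent items. We claim no new inequality. What we add is the shorter route, the counterexamples and the corrected statements.

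## 3 Problem Formulation

### 3.1 Dialogue Processes and Their Target Sets

Fix a dialogue turn $t$, which we omit from the notation. An initial state $X_0$ is drawn from a distribution $p_0$. Random inputs then drive the model, which may itself be random, to a measurement $Y\in\mathcal Y$.

**Bins.** The space $\mathcal Y$ is covered by a family $\mathcal Y_q$ of $N$ bins. Bins are singletons in the categorical case, and $\infty$-balls of radius $\gamma/2$ in the quantized case. They may overlap. The model enters only through
$$q_x(b)=\mathbb P(Y\in b\mid X_0=x),\qquad b\in\mathcal Y_q .$$

**Definition 1 (Reachable and controllable sets).** For $p,\alpha\in(0,1)$, let
$$\mathcal R_p(x)=\{b:q_x(b)\ge p\},\qquad \mathcal R_+(x)=\{b:q_x(b)>0\}.$$
For $s\in\{p,+\}$, let
$$\mu_s(b)=\mathbb P\big(b\in\mathcal R_s(X_0)\big),\qquad \mathcal C^\alpha_s=\{b:\mu_s(b)\ge1-\alpha\}.$$

Cheng et al. work with $\mathcal R_p$, $\mu_p$ and $\mathcal C_p^\alpha$. The set $\mathcal C_+^\alpha$ contains $\mathcal C_p^\alpha$. Each of its bins can actually be reached from at least a $1-\alpha$ fraction of initial states.

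### 3.2 Monte Carlo Estimators

From a state $x$, draw i.i.d. measurements $y_1,\dots,y_m$, and let $\hat{\mathcal R}(x)$ be the set of bins containing at least one of them. Repeat this independently from i.i.d. states $x_1,\dots,x_k\sim p_0$, and set
$$\hat{\mathcal C}=\bigcap_{i=1}^k\hat{\mathcal R}(x_i).$$
As in the original controllability analysis, we work with sets of bins. App. C.1 also treats estimates given as unions of $\gamma$-balls.

Each of our bounds concerns the elements that survive an intersection, and each uses the following fact.

**Lemma 1 (Survival bound).** *Let $(Z,\nu)$ be a finite measure space, and let $S_1,\dots,S_n$ be i.i.d. random subsets of $Z$ with jointly measurable indicators. Let $D\subseteq Z$ be measurable, with $\mathbb P(z\in S_1)\le r$ for all $z\in D$. Then, for every $\epsilon>0$,*
$$\mathbb P\big(\nu(D\cap S_1\cap\dots\cap S_n)\ge\epsilon\big)\le\frac{\nu(Z)\,r^n}{\epsilon}.$$
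Proof in App. A.

## 4 Monte Carlo Reachability

For reachability, the survivors are the bins that every sample misses.

**Theorem 1 (Sample complexity, reachability).** *Fix a state $x$ and $p,\delta\in(0,1)$. If*
$$m\ge\frac{\log(\delta/N)}{\log(1-p)},\tag{4.1}$$
*then $\mathbb P(\mathcal R_p(x)\subseteq\hat{\mathcal R}(x))\ge1-\delta$. On this event, in the quantized case, every bin of $\mathcal R_p(x)$ lies in $\bigcup_j\mathcal B_\infty(y_j,\gamma)$.* Proof in App. B.

This is Theorem 1 of Cheng et al., without their additional hypothesis $m\ge N$. The argument is their union bound, written as a case of Lemma 1.

## 5 Monte Carlo Controllability

### 5.1 The Printed Bound Fails

Let $\epsilon,\delta_C,\delta_R\in(0,1)$, let $m$ satisfy (4.1) with $\delta=\delta_R$, and suppose
$$k\ge\frac{\log(\epsilon\delta_C)}{\log(1-\alpha)}.\tag{5.1}$$
Theorem 2 of Cheng et al. asserts that
$$\mathbb P\big(\mu_p(\hat{\mathcal C}\setminus\mathcal C_p^\alpha)<\epsilon\big)\ge(1-\delta_C)(1-\delta_R)^k.\tag{5.2}$$

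**Proposition 1 (Counterexample).** *Let $\alpha<1/2$, $p\le1/2$ and $\epsilon\le1/3$. For every $m$ and $k$ as above, there is a deterministic system with two initial states and two outputs for which the left side of (5.2) is at most $1-(1-\delta_R)^k$. The same holds if the error is measured by $\mu_p$ normalized to total mass one, or by the uniform distribution.* Proof in App. D.1.

In this range of parameters, (5.2) therefore fails whenever it promises a confidence above $1/2$.

**Example 5.1.** Take the values $\alpha=0.1$ and $\epsilon=p=0.05$ from the GenCtrl experiments. With $N=2$, the choices $\delta_C=0.025$, $\delta_R=0.0004$, $k=64$ and $m=167$ are admissible. The right side of (5.2) exceeds $0.95$, while the left side can be below $0.026$.

The error lies in the direction of an inclusion. The original proof conditions on $\mathcal R_p(x_i)\subseteq\hat{\mathcal R}(x_i)$, but a bound on false positives needs the reverse inclusion. A bin with probability just below $p$ is almost always observed, although it is not in $\mathcal R_p$.

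### 5.2 Sample Complexity Bound for the Controllable Set

For $\mathcal R_+$, the reverse inclusion holds automatically. This gives our main result.

**Theorem 2 (Sample complexity, controllability).** *Fix $\epsilon,\delta_C,\alpha\in(0,1)$ and a probability measure $\nu$ on $\mathcal Y_q$. If $k$ satisfies (5.1), then for every $m\ge1$,*
$$\mathbb P\big(\nu(\hat{\mathcal C}\setminus\mathcal C_+^\alpha)<\epsilon\big)\ge1-\delta_C.$$
Proof in App. C.1.

Compared with (5.2), the target is $\mathcal C_+^\alpha$ and the error is normalized. The factor $(1-\delta_R)^k$ and the condition on $m$ have disappeared. The two targets coincide if no $q_x(b)$ lies in $(0,p)$.

Taking $\nu$ proportional to $\mu_p$ gives the normalized form of the original error. Taking $\nu$ uniform justifies the coverage metric of Cheng et al.: with confidence $1-\delta_C$, the fraction of bins in $\mathcal C_+^\alpha$ exceeds $|\hat{\mathcal C}|/N-\epsilon$.

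### 5.3 Keeping the $p$-Approximate Target

To exclude rarely reached bins as well, we can require more than one observation. Put $\tau=ep/(1-p)$. Let $\tilde{\mathcal R}(x)$ consist of the bins containing at least $\tau m$ of the $m$ samples, and let $\tilde{\mathcal C}=\bigcap_i\tilde{\mathcal R}(x_i)$.

**Theorem 3 (Sample complexity, $p$-approximate controllability).** *Fix $\epsilon,\delta_C,\delta_R,p,\alpha\in(0,1)$ and a probability measure $\nu$ on $\mathcal Y_q$.*

**(i) Original sample sizes.** *If $m$ satisfies (4.1) with $\delta=\delta_R$ and $k$ satisfies (5.1), then*
$$\mathbb P\big(\nu(\tilde{\mathcal C}\setminus\mathcal C_p^\alpha)<\epsilon\big)\ge(1-\delta_C)(1-\delta_R)^k.$$
*Moreover, for each $x$, with probability at least $1-\delta_R$,*
$$\{b:q_x(b)\ge 6p/(1-p)\}\subseteq\tilde{\mathcal R}(x)\subseteq\mathcal R_p(x).\tag{5.3}$$

**(ii) Original estimator.** *If $m\ge1$ and $k\ge\log(\epsilon\delta_C)/\log\big(1-\alpha(1-p)^m\big)$, then*
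$$\mathbb P\big(\nu(\hat{\mathcal C}\setminus\mathcal C_p^\alpha)<\epsilon\big)\ge1-\delta_C.$$

Proof in App. C.2.

Part (i) has exactly the target, sample sizes and confidence of (5.2). The first inclusion in (5.3) shows that, for small $p$, thresholding retains the bins whose probability is at least about $6p$.

### 5.4 Normalization and Sharpness

The original error $\mu_p(B)=\sum_{b\in B}\mu_p(b)$ has total mass at most $N$, but not necessarily at most one. By Lemma 1, Thms. 2 and 3 hold for this unnormalized error if $\epsilon$ is replaced by $\epsilon/N$ in the conditions on $k$. Some change of this kind is necessary.

**Proposition 2 (Lower bounds).** *Suppose that the reachable set of each sampled state is known exactly, and let $\hat{\mathcal C}$ be the intersection of these sets.*

**(i)** *For every $k$ and every $\epsilon<1-\alpha$, there are systems and thresholds $p$ with $\mathcal R_p=\mathcal R_+$ for which $\mathbb P(\mu_p(\hat{\mathcal C}\setminus\mathcal C_p^\alpha)<\epsilon)$ is arbitrarily small.*

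**(ii)** *Let $1/\epsilon$ be an integer and $\delta_C\le1/2$. If the conclusion of Thm. 2 holds for all systems and all $\nu$, then $(1-\alpha)^k\le2\epsilon\delta_C$.*

Proof in App. D.2.

Condition (5.1) reads $(1-\alpha)^k\le\epsilon\delta_C$, so it is sharp up to this factor of two.

## 6 Limitations and Conclusion

**Limitations.** Thms. 2 and 3 bound false positives only. A bin with $\mu_+(b)=1-\alpha$ belongs to $\mathcal C_+^\alpha$, yet it survives with probability at most $(1-\alpha)^k$. Absence from $\hat{\mathcal C}$ therefore does not certify that a bin is outside the $\alpha$-controllable set, contrary to a footnote of Cheng et al. What Thm. 1 gives is that all bins with $\mu_p(b)=1$ are retained with probability at least $(1-\delta_R)^k$. In Thm. 3, part (i) may discard bins with probability between $p$ and $6p/(1-p)$, and part (ii) may need a much larger $k$.

**Conclusion.** The GenCtrl estimator has a valid guarantee with the number of initial states its authors proposed. That guarantee concerns actual reachability and normalized error. Its proof needs one expectation and no reachability theorem.

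## Appendix

App. A proves the survival bound, and Apps. B and C apply it to reachability and controllability. The complete proof of the main theorem is App. A together with the first paragraph of App. C.1. App. D constructs the counterexamples.

## A Survival Bound: Lemma 1

*Proof.* By Tonelli's theorem and independence,
$$\mathbb E\,\nu(D\cap S_1\cap\dots\cap S_n)=\int_D\mathbb P(z\in S_1)^n\,d\nu(z)\le\nu(Z)\,r^n.$$
Apply Markov's inequality. ∎

## B Reachability: Theorem 1

*Proof.* Let $S_j$ be the set of bins that do not contain $y_j$. Each bin of $D=\mathcal R_p(x)$ lies in $S_j$ with probability at most $1-p$. By Lemma 1 with counting measure and $\epsilon=1$, the probability that some bin of $D$ is missed by all samples is at most $N(1-p)^m\le\delta$. Finally, a bin containing $y_j$ has diameter at most $\gamma$, so it lies in $\mathcal B_\infty(y_j,\gamma)$. ∎

## C Controllability: Theorems 2 and 3

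### C.1 Proof of Theorem 2

*Proof.* The sets $S_i=\hat{\mathcal R}(x_i)$ are i.i.d. A bin of probability zero is almost surely not observed, so every $b\notin\mathcal C_+^\alpha$ satisfies $\mathbb P(b\in S_1)\le\mu_+(b)<1-\alpha$. Lemma 1 with $D=\mathcal Y_q\setminus\mathcal C_+^\alpha$ gives
$$\mathbb P\big(\nu(\hat{\mathcal C}\setminus\mathcal C_+^\alpha)\ge\epsilon\big)\le\frac{(1-\alpha)^k}{\epsilon}\le\delta_C.\qquad∎$$

**Estimates given by balls.** In the quantized case, we may instead let $S_i$ be the union of the $\gamma$-balls around the samples from $x_i$, intersected with $\mathcal Y$. Take any Borel probability measure $\nu$ on $Z=\mathcal Y$, and let $D=\{y:\mathbb P(y\in S_1)<1-\alpha\}$. Lemma 1 again gives $\nu(D\cap\bigcap_iS_i)<\epsilon$ with probability at least $1-\delta_C$. Every point outside $D$ is within $\gamma$ of an attainable output from at least a $1-\alpha$ fraction of initial states.

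### C.2 Proof of Theorem 3

*Proof of (i).* Fix $x$ and $b$, and put $q=q_x(b)$. The number $n_b$ of samples in $b$ is $\mathrm{Bin}(m,q)$. If $q<p$, Markov's inequality for $e^{n_b}$ and the identity $1-p+ep=(1-p)(1+\tau)$ give
$$\mathbb P(n_b\ge\tau m)\le e^{-\tau m}(1-p+ep)^m\le(1-p)^m.$$
If $q\ge6p/(1-p)$, Markov's inequality for $e^{-n_b}$ and the bound $6(1-e^{-1})>e+1$ give
$$\mathbb P(n_b<\tau m)\le e^{m(\tau-(1-e^{-1})q)}\le e^{-mp/(1-p)}\le(1-p)^m.$$
Each bin falls under at most one of these two cases. Hence (5.3) fails with probability at most $N(1-p)^m\le\delta_R$.

Now apply Lemma 1 to the exact sets $S_i=\mathcal R_p(x_i)$, with $D=\mathcal Y_q\setminus\mathcal C_p^\alpha$ and $r=1-\alpha$. The event
$$G=\Big\{\nu\Big(\bigcap_i\mathcal R_p(x_i)\setminus\mathcal C_p^\alpha\Big)<\epsilon\Big\}$$
has probability at least $1-\delta_C$ and depends only on $x_1,\dots,x_k$. Given these states, the $k$ inclusions $\tilde{\mathcal R}(x_i)\subseteq\mathcal R_p(x_i)$ are independent, and all of them hold with probability at least $(1-\delta_R)^k$. Together with $G$, they imply $\nu(\tilde{\mathcal C}\setminus\mathcal C_p^\alpha)<\epsilon$. ∎

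*Proof of (ii).* Let $b\notin\mathcal C_p^\alpha$. Then $q_{X_0}(b)<p$ with probability greater than $\alpha$. From any such state, all $m$ samples miss $b$ with probability at least $(1-p)^m$. Apply Lemma 1 with $S_i=\hat{\mathcal R}(x_i)$, $D=\mathcal Y_q\setminus\mathcal C_p^\alpha$ and $r=1-\alpha(1-p)^m$. ∎

## D Counterexamples

### D.1 Proof of Proposition 1

*Proof.* Let $\mathcal Y=\{0,1\}$. Condition (4.1) gives $(1-p)^m\le\delta_R/2$, so by continuity there is $q\in(0,p)$ with $(1-q)^m\le\delta_R$. (In Example 5.1, $q=0.049$ works.)

Take two equally likely initial states and an input $u$ uniform on $[0,1]$. The output is $\mathbf 1[u\le p]$ from the first state and $\mathbf 1[u\le q]$ from the second. Since $p\le1/2$, we have $\mu_p(0)=1$ and $\mu_p(1)=1/2$. Since $\alpha<1/2$, it follows that $\mathcal C_p^\alpha=\{0\}$.

From either state, output $1$ is observed with probability at least $1-(1-q)^m\ge1-\delta_R$. So, with probability at least $(1-\delta_R)^k$, we have $\hat{\mathcal C}\setminus\mathcal C_p^\alpha=\{1\}$. This set has mass $1/2$ under $\mu_p$, mass $1/3$ under normalized $\mu_p$, and mass $1/2$ under the uniform distribution. Each of these is at least $\epsilon$. ∎

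### D.2 Proof of Proposition 2

*Proof.* Fix $\theta\in(0,1-\alpha)$ and an integer $L\ge1$, and let $\mathcal Y=\{0,\dots,L\}$. The initial state is a random set $x\subseteq\{1,\dots,L\}$ containing each element independently with probability $\theta$. The input $u$ is uniform on $\mathcal Y$. The output is $u$ if $u\in x$, and $0$ otherwise.

For $p=1/(L+1)$, we have $\mathcal R_p(x)=\mathcal R_+(x)=x\cup\{0\}$. Thus $\mu_p(b)=\mu_+(b)=\theta$ for $b\ne0$, and both controllable sets equal $\{0\}$. The intersection of $k$ exact reachable sets has no false positive with probability
$$(1-\theta^k)^L\le e^{-L\theta^k}.$$

For (i), choose $\theta\ge\epsilon$. A single false positive then gives error at least $\epsilon$, and the displayed probability tends to zero as $L\to\infty$.

For (ii), take $L=1/\epsilon$ and $\nu$ uniform on $\{1,\dots,L\}$. A single false positive again gives error at least $\epsilon$, so the guarantee requires $e^{-\theta^k/\epsilon}\ge1-\delta_C$. Letting $\theta\uparrow1-\alpha$ yields
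$$(1-\alpha)^k\le\epsilon\log\frac1{1-\delta_C}\le2\epsilon\delta_C.\qquad∎$$

For each of these systems, $\mathbb P(\hat{\mathcal R}(x)=\mathcal R_+(x))\to1$ as $m\to\infty$. Both lower bounds therefore also apply to any guarantee for the Monte Carlo estimator that holds for all large $m$.
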